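\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Omin}{\mathcal O_{\min}}
\newcommand{\Omax}{\mathcal O_{\max}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\E}{\mathbb E}

\title{A First-Move Proof of the Deterministic--Randomized Gap\\
in ERM-Oracle Complexity for Thresholds on an Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) showed that randomization saves exponentially many oracle calls in
transductive online learning of thresholds on an unknown order of $T$ points.
The main theorem of that paper concerns ERM oracles that return the smallest or
the largest consistent prefix. It states that the deterministic minimax value of
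mistakes plus calls is exactly $T-\varepsilon$, where $\varepsilon=0$ if the
empty prefix is allowed and $\varepsilon=1$ otherwise. We prove the full theorem
by a short induction on the number of points. We let the learner ask for the
downward or upward closure of any set. Its first move can always be wasted by
putting one point at an end of the order, and what remains is the same game
without that point. We also shorten Li's companion lower bound for randomized
learners and reduce its constant from $128$ to $32$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online learner that reaches its concept class through an oracle pays both for
wrong predictions and for oracle calls. Thresholds on $T$ points are a basic test
of how these costs interact. When the order of the points is known, halving
makes $O(\log T)$ mistakes. When it is hidden, the learner has to buy enough
information about it to do as well.

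Attias, Hanneke and Ramaswami \cite{AHR25} (AHR25 below) reached $O(\log T)$
mistakes with $O(T)$ ERM calls deterministically, and with $O(\log T)$ expected
calls using randomness. They asked whether randomness is provably helpful in
such models. Li \cite{Li26} proved that it is. Against the oracle that returns
the smallest consistent prefix, a deterministic learner cannot achieve a lower
worst-case total cost than it does by never calling the oracle. The purpose of
this note is to give a simpler proof of that theorem.

\paragraph{Why one move is enough.}
Li's adversary follows the whole interaction. It keeps the points in three
blocks and handles a query in six cases, according to how the sample meets the
blocks. Further lemmas preserve the transcript, count the cost, fix an input,
and pass from smallest to largest prefixes. We examine only the learner's first
move. A request for everything below a set $W$ receives the answer ``all
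points'' if some point of $W$ is put on top. A prediction of $1$ is wrong if its
point is put on top and labeled $0$. The opposite moves are met at the bottom.
In each case the learner has paid one unit and one point has been used, so we
delete that point and apply induction.

\paragraph{Contributions.}
Write $M$ for mistakes and $Q$ for calls.
\begin{enumerate}[leftmargin=2em]
\item \textbf{A short proof of the separation (Theorem~\ref{thm:det}).}
We reprove Theorem~3.1 of \cite{Li26} with its exact constant, for both domain
conventions, every arrival sequence and every sample-dependent choice between
the two extremal rules. The proof uses no outside result.
\item \textbf{A sharper randomized bound (Theorem~\ref{thm:rand}).}
As a supplement, we prove Theorem~3.2 of \cite{Li26} with $32$ in place of
$128$, for all extremal rules. Theorem~\ref{thm:det} does not depend on this.
\end{enumerate}

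\paragraph{Techniques and what is borrowed.}
Fixing an always-positive least point, and spending one extreme point per call
or mistake, are ideas from Li's proof. Two other ingredients have precedents
elsewhere in that paper. Our downward closure is its prefix-max oracle
(Lemma~C.1), used there for the randomized bound. Padding by an extreme point
and recursion on the first action appear in its Lemmas~D.5 and~D.11, which are
combined there with an already proved linear bound to study fixed budgets. Our
observation is that, with closure queries in both directions, a first-move
recursion proves the linear bound itself. Our randomized proof is a streamlined
version of Li's, and Section~\ref{sec:rand} lists the changes.

\paragraph{Organization.}
The model is in Section~\ref{sec:model} and the theorems are in
Section~\ref{sec:results}. Sections~\ref{sec:det} and~\ref{sec:rand} outline the
arguments, and Section~\ref{sec:open} discusses what remains.
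Appendices~\ref{app:det} and~\ref{app:rand} contain the full proofs.

\subsection{Related work}

\emph{Mistake bounds and oracle access.}
We use Littlestone's mistake-bound model \cite{Lit88} in the transductive form
of Ben-David, Kushilevitz and Mansour \cite{BKM97}. Assos et al.\ \cite{AAD23}
and Kozachinskiy and Steifer \cite{KS24} bound the mistakes of online learners
that have only an ERM or consistency oracle.

\emph{Lower bounds on calls.}
The closest work is \cite{Li26}, which contains the only earlier proof of
Theorem~\ref{thm:det} that we know. Charging one point to each query goes back
at least to Theorem~4.4 of AHR25, on general Littlestone classes. More recently,
Wu \cite{Wu26} constructed finite classes on which polynomially many weighted
ERM calls do not let even a randomized learner match the halving bound. Neither
of these two results concerns the threshold family studied here.

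\section{Model and conventions}
\label{sec:model}

The model is that of \cite{Li26}. The learner is given a sequence
$x_1,\dots,x_T$ of distinct points of a finite domain $X$. A hidden \emph{input}
consists of a total order $\preceq$ on $X$ and a target concept. The concepts
are the prefixes $\{x:x\preceq z\}$ with $z\in X$, which we identify with their
indicator vectors. In round $t$ the learner predicts the target's label of $x_t$
and is then told that label.

\paragraph{The two conventions.}
Under convention~E, $X=\{s,x_1,\dots,x_T\}$, the extra point $s$ is always
least, and $\varepsilon=0$. Under convention~N, $X=\{x_1,\dots,x_T\}$ and
$\varepsilon=1$.

\paragraph{Oracles.}
At any moment the learner may spend one call on an arbitrary sample
$S\subseteq X\times\{0,1\}$. A \emph{consistency-type ERM oracle} answers with
the full vector of a concept consistent with $S$, or with $\bot$ if there is
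none. The rule $\Omin$ selects the smallest such concept and $\Omax$ the
largest. An \emph{extremal rule} uses one of these two on each sample $S$, as
dictated by a fixed function $\eta(S)$. Constant $\eta$ gives $\Omin$ and
$\Omax$ themselves. The rule is chosen first, then the learner, then the input.
The input stays fixed during the run and does not depend on the learner's random
bits. The \emph{cost} of a run is $M+Q$.

\paragraph{The closure game.}
The proofs use an auxiliary game on a finite set $V$ with a public arrival
sequence. An input is a total order on $V$ together with a target prefix, which
may be empty. Predictions and labels work as above. In one call the learner
chooses a nonempty $W\subseteq V$ and obtains whichever one it prefers of
\[
\dn W=\{v\in V: v\preceq w\text{ for some }w\in W\},\qquad
\up W=\{v\in V: v\succeq w\text{ for some }w\in W\}.
\]
Both closures of the empty set are empty and need no call. The cost is again
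$M+Q$.

\section{Main results}
\label{sec:results}

\begin{theorem}[Deterministic lower bound; Theorem~3.1 of \cite{Li26}]
\label{thm:det}
Fix $T\ge1$, a convention, an extremal rule and a sequence $x_1,\dots,x_T$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Each deterministic learner has an input on which $M+Q\ge T-\varepsilon$.
\item The minimum over deterministic learners of the worst-case cost is exactly
$T-\varepsilon$, and it is attained without calls.
\end{enumerate}
\end{theorem}

A deterministic learner with $O(\log T)$ mistakes therefore needs
$T-O(\log T)$ calls in the worst case. As in \cite{Li26}, the other side of the
gap is Theorem~4.5(4) of AHR25: there is a randomized learner that, for every
consistency-type ERM oracle and every input, makes $O(\log T)$ mistakes and
$O(\log T)$ calls in expectation. None of our proofs uses that result. The next
theorem shows that its number of calls has the right order.

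\begin{theorem}[Randomized lower bound]
\label{thm:rand}
In the setting of Theorem~\ref{thm:det}, there is a distribution on the finitely
many inputs under which every randomized learner has
\[
\E[M]\ \ge\ \frac{(T+1-\varepsilon)\,32^{-\E[Q]}-1}{2}.
\]
Here both the input and the learner's random bits are averaged. A learner with
at most $q$ expected calls on each input thus makes at least
$((T+1-\varepsilon)32^{-q}-1)/2$ expected mistakes on some input.
\end{theorem}

\section{The deterministic separation}
\label{sec:det}

The proof of Theorem~\ref{thm:det} in Appendix~\ref{app:det} has two steps.

\paragraph{One closure per call (Lemma~\ref{lem:reduce}).}
The only concept that $\Omin$ can return is determined by the downward closure
of the positive sample points. For $\Omax$ it is determined by the upward
closure of the negative ones. A learner that holds this candidate can test it
against the sample. The lower bound therefore never has to decide whether a
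sample is realizable.

\paragraph{Deleting one point (Lemma~\ref{lem:first}).}
In the closure game, the first move is wasted by making one point $x$ least or
greatest. All comparisons with $x$ are then known, so the rest of the run is a
closure game on $V\setminus\{x\}$. Induction supplies a fixed bad input for that
game, and we attach $x$ to it. No family of candidate orders is maintained, and
no adaptive adversary has to be converted into a fixed input.

\subsection{Robustness: adversarial oracles}

Theorem~4.1 of \cite{Li26} asserts the same lower bound when a memoryless oracle
may be chosen after the learner. It follows from Theorem~\ref{thm:det} by
choosing $\Omin$. Our proof also covers a learner that picks between $\Omin$ and
$\Omax$ afresh at each call, since the closure game allows that choice.

\section{The randomized lower bound}
\label{sec:rand}

Appendix~\ref{app:rand} proves Theorem~\ref{thm:rand} in the closure game. The
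labels are fair bits, and the points nearest the threshold lie in a random chain
of nested time intervals. To answer a call we expose the chain until the answer
is determined. While the later half of the current interval has not arrived,
each step down the chain finishes the call with constant probability. Once the
earlier half has arrived, the learner has already had to guess all its labels.

This plan, including the two-case estimate for one step, is due to Li
\cite[Appendix~C]{Li26}. We make two changes. The next interval is one of two
equal halves, chosen by a fair coin, which raises the finishing probability from
$1/6$ to $1/4$. Also, a single stopping time replaces the logarithmic potential.

\section{Discussion and open problems}
\label{sec:open}

The induction needs two facts about the queries: one extreme point makes a first
query useless, and deleting an extreme point leaves queries of the same kind.
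Some restriction on the oracle is necessary, because returning the median
consistent prefix permits deterministic cost $O(\log T)$
\cite[Theorem~3.4]{Li26}. We have not revisited that result, or Li's results on
fixed budgets and weak consistency oracles. Two questions raised there bear on
our proofs.
\begin{itemize}
\item \textbf{Other selection rules.} Which rules force linear deterministic
cost? One could look for other strengthened oracles with the two properties
above.
\item \textbf{Constants.} What is the least base that can replace $32$ in
Theorem~\ref{thm:rand}? We do not claim that $32$ is optimal.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:det}}
\label{app:det}

\subsection*{1. Reduction to the closure game}

Let $\sigma=s$ under E and $\sigma=x_1$ under N. Put $V=X\setminus\{\sigma\}$,
so that $|V|=T-\varepsilon$. An input of the closure game on $V$ \emph{lifts} to
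an input on $X$: make $\sigma$ the least point and add it to the target.

\begin{lemma}[One closure per call]
\label{lem:reduce}
For every learner $\mathcal A$ using an extremal rule, there is a learner
$\mathcal B$ for the closure game on $V$ that, on each input, makes no more
mistakes and no more calls than $\mathcal A$ makes on the lift. If $\mathcal A$
is deterministic, so is $\mathcal B$.
\end{lemma}

\begin{proof}
For a sample $S$, let $S_b=\{v\in V:(v,b)\in S\}$. In the lifted order,
\[
h_{\min}=\{\sigma\}\cup\dn S_1
\qquad\text{and}\qquad
h_{\max}=X\setminus\up S_0
\]
are the smallest concept containing $S_1$ and the largest concept avoiding
$S_0$. If some concept $c$ is consistent with $S$, then $(\sigma,0)\notin S$ and
$h_{\min}\subseteq c\subseteq h_{\max}$, so both are consistent with $S$. Hence
$\Omin$ returns $h_{\min}$ if $h_{\min}$ is consistent with $S$, and $\bot$
otherwise. The same holds for $\Omax$ and $h_{\max}$.

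So $\mathcal B$ can run $\mathcal A$, answering each sample $S$ from the one
closure that $\eta(S)$ calls for. It copies the predictions and labels on $V$,
and supplies the label $1$ if $\sigma$ arrives.
\end{proof}

\subsection*{2. Induction on the first move}

\begin{lemma}[Deleting one point]
\label{lem:first}
In the closure game on any finite set $V$, every deterministic learner that
always finishes has cost at least $|V|$ on some input.
\end{lemma}

\begin{proof}
We use induction on $|V|$; the empty case is trivial. Let $\mathcal B$ be such a
learner on $V\ne\varnothing$. Its first move does not depend on the input. If
that move is a prediction, let $x$ be the point predicted. If it is a call on
$W$, let $x$ be any point of $W$. Extend each input on $V'=V\setminus\{x\}$ to
$V$ as follows.
\begin{itemize}
\item If the move predicts $1$ or asks for $\dn W$, make $x$ greatest, with
label $0$.
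\item If the move predicts $0$ or asks for $\up W$, make $x$ least, with
label $1$.
\end{itemize}
The target is still a prefix. On every such extension the first move costs one
and has the same outcome: the prediction is wrong, or the call returns all of
$V$.

Define a learner $\mathcal B'$ on $V'$ that runs $\mathcal B$ on the extension
of its own hidden input. It supplies the outcome of the first move and the label
of $x$ at no cost, and copies the predictions and labels on $V'$. It answers a
later call for $\dn U$ using
\[
\dn U\ =\ \dn'(U\setminus\{x\})\ \cup\
\bigl\{v\in V: v\preceq u\text{ for some }u\in U\text{ with }x\in\{u,v\}\bigr\},
\]
where $\dn'$ is the closure in $V'$. The first set takes at most one call. The
second is known, because every comparison with $x$ is known. Calls for $\up U$
are answered in the same way, with $\succeq$ in place of $\preceq$.

Thus $\mathcal B'$ is deterministic and always finishes, and its cost on any
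input is at least one less than the cost of $\mathcal B$ on the extension. By
induction, some input costs $\mathcal B'$ at least $|V|-1$. Its extension costs
$\mathcal B$ at least $|V|$.
\end{proof}

\subsection*{3. Conclusion and sharpness}

A learner that makes infinitely many calls on some input satisfies (a)
trivially. For any other deterministic learner, Lemmas~\ref{lem:reduce}
and~\ref{lem:first} give an input of cost at least $|V|=T-\varepsilon$. This
proves (a). For (b), predict $1$ in every round and make no calls. This costs at
most $T$ under E. Under N it costs at most $T-1$, because the target contains
some $x_t$. \qed

\section{Proof of Theorem~\ref{thm:rand}}
\label{app:rand}

We may assume $\E[Q]<\infty$, since otherwise the bound is trivial. The run then
finishes almost surely. The right side of the bound decreases with $\E[Q]$, so
by Lemma~\ref{lem:reduce} it suffices to treat the closure game on $V$. Write
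$n=|V|=T-\varepsilon$.

\subsection*{1. The distribution}

For $I\subseteq V$, let $I^-$ and $I^+$ be the first and the last
$\lfloor|I|/2\rfloor$ points of $I$ in arrival order. These sets are disjoint.
Let $I_0=V$, and let a fresh fair coin choose $I_{j+1}$ to be $I_j^-$ or
$I_j^+$. Then $|I_j|=\lfloor n/2^j\rfloor$. The \emph{depth} of a point is the
largest $j$ such that it lies in $I_j$.

Give the points independent fair labels, independent of the coins. The order
lists the positive points by increasing depth and then the negative points by
decreasing depth, with ties broken by arrival. The target is the set of positive
points. For every $j$, the positive points outside $I_j$ lie below all of $I_j$,
and the negative points outside $I_j$ lie above all of $I_j$.

\subsection*{2. Exposing the input}

Alongside the run we keep a \emph{level} $j$, initially $0$. The \emph{exposed
data} are the first $j$ coins, the labels outside $I_j$, and the labels of the
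points already predicted. They determine every comparison that involves a point
outside $I_j$.

A call for $\dn W$ is \emph{settled} if $W\cap I_j=\varnothing$ or if
$W\setminus I_j$ contains a negative point. In either case
$\dn W=\dn(W\setminus I_j)$, so the exposed data determine the answer. For
$\up W$, replace ``negative'' by ``positive''. At each call we raise the level,
one \emph{step} at a time, for as long as the call is unsettled. This ends,
because $I_j$ is eventually empty.

Everything the learner sees, and every choice of what to expose next, is a
function of its random bits and the data exposed so far. Conditional on these,
the unexposed coins and labels therefore remain independent fair bits. Call a
prediction \emph{blind} if its point lies in the current $I_j$, and let $H$ be
the number of blind predictions. A blind prediction concerns an unexposed label,
so
\begin{equation}
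\E[M]\ge\E[H]/2. \tag{B.1}\label{eq:blind}
\end{equation}

\subsection*{3. A stopping time}

Let $\tau$ be the first moment, possibly in the middle of a call, at which every
point of $I_j^-$ has been predicted, where $j$ is the current level. Let $D$ be
the level at $\tau$. The points of $I_D^-$ were predicted at levels at most $D$,
hence blindly. So
\[
H+1\ \ge\ \lfloor n/2^{D+1}\rfloor+1\ \ge\ (n+1)2^{-D-1}.
\]
If $Q=0$, then $H=n$. Whether or not $Q=0$, it follows that
\begin{equation}
H+1\ge(n+1)\,2^{-D-Q}. \tag{B.2}\label{eq:depth}
\end{equation}

\begin{lemma}[Four steps per call]
\label{lem:steps}
$\E[D]\le4\,\E[Q]$.
\end{lemma}

\begin{proof}
Suppose a step from level $j$ is about to be taken for a call on $W$, and $\tau$
has not yet occurred. Some point of $I_j^-$ is unpredicted, so all labels in
$I_j^+$ are unexposed. Condition on the past.
\begin{itemize}
\item If $W\cap I_j^+=\varnothing$, the step settles the call when
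$I_{j+1}=I_j^+$. This has probability $1/2$.
\item Otherwise fix $w\in W\cap I_j^+$. The step settles the call when
$I_{j+1}=I_j^-$ and $w$ is negative (positive, for $\up W$). This has
probability $1/4$.
\end{itemize}
The event $D\ge i$ says that the $i$th step of the run begins while $\tau$ has
not yet occurred, so it is decided before that step exposes anything. Given this
event, the step settles its call with probability at least $1/4$. Each call is
settled by at most one step, so
$\E[Q]\ge\frac14\sum_{i\ge1}\Pr(D\ge i)=\frac14\E[D]$.
\end{proof}

Jensen's inequality, \eqref{eq:depth} and Lemma~\ref{lem:steps} give
\[
\E[H]+1\ \ge\ (n+1)\,2^{-\E[D]-\E[Q]}\ \ge\ (n+1)\,32^{-\E[Q]}.
\]
With \eqref{eq:blind}, this is the bound of Theorem~\ref{thm:rand}. The last
sentence of the theorem follows by taking an input whose expected number of
mistakes is at least the average. \qed

\end{document}
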